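\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which Power Indices Can Be Attacked?\\ A Dichotomy for Reliability Manipulation in Series-Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker with a limited budget changes the reliabilities of the players in a cooperative game in order to minimize the power index of a target. We classify all semivalues with rational, polynomial-time computable coefficients by the complexity of this problem in connectivity games on series-parallel networks, where each of them is easy to compute. If the measure defining the index has finite support, as for the Banzhaf value, there is a fully polynomial approximation scheme. Otherwise no polynomial-time algorithm achieves ratio $2^{n^{1-\delta}}$ on $n$ players, for any fixed $\delta>0$, unless $\mathrm{FPT}=\mathrm{W}[1]$. For the Shapley value the assumption $\mathrm{P}\neq\mathrm{NP}$ suffices.

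With additive error, on the other hand, attacks on the Shapley value have an efficient approximation scheme in all monotone $[0,1]$-valued games given by tree representations of bounded width. The scheme cannot be made fully polynomial unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

\textit{Power indices} are used to rank the agents of a system and to divide rewards among them, so there is something to gain from distorting them. One way to do so is to leave the target alone and make the other agents more or less likely to take part. The \textit{reliability extension} of a game \cite{bmft} models such participation, and sabotage within it was first considered in \cite{bss}.

Our starting point is the work of Istrate, Bonchi\c{s} and Br\^{i}ndu\c{s}escu \cite{ibb}, who formulated the budgeted version of this problem. They found optimal attacks on the Shapley value in several centrality and credit attribution games, and one NP-hard case. They argued that the problem is most informative when the index itself is easy to compute, and asked what happens in other games of this kind. Their list includes generalized marginal contribution nets, flow games on series-parallel networks and voting games with super-increasing weights. They also proposed a bicriteria version, and the problem of increasing a player's power.

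Behind these questions lies a general one: \textbf{when the structure of a game makes power easy to compute, does it also make power easy to attack?} In the games of \cite{ibb} the choice between the Shapley and Banzhaf values was regarded as inessential. We show that on series-parallel networks this choice decides the answer, and we identify the property of the index that is responsible.

\textbf{Contributions and outline} Sections~\ref{s:problem} and~\ref{s:tech} define the problems and the games. We consider all semivalues whose coefficients are rational and computable in polynomial time. Each is defined by a probability measure $\mu$ on $[0,1]$. Our lower bounds hold for connectivity games on series-parallel networks. Our algorithms work for all monotone $[0,1]$-valued games of \textit{bounded width}, a much larger class.

In Section~\ref{s:embed} we prove an embedding theorem. If $\mu$ has infinite support, then the power of one edge in a series-parallel network can reproduce, up to scaling and a small error, an arbitrary sum of products of reliabilities. The tree structure of the network then gives the attacker no help.

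Section~\ref{s:dich} contains the main result, a \textit{dichotomy}. If $\mu$ has finite support, optimal attacks have a fully polynomial approximation scheme (FPTAS). If not, they cannot be approximated within $2^{n^{1-\delta}}$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

Section~\ref{s:shapley} treats the Shapley value in detail.
\begin{itemize}
\item[-] Ratio $2^{n^{1-\delta}}$ is NP-hard even with unit costs and perfectly reliable players, while ratio $O(2^{\delta n})$ is achievable.
\item[-] Additive error $\eps$ is achievable with $(1/\eps)^{O(1/\eps)}n^{1+o(1)}$ arithmetic operations, also in the bicriteria problem (with slack $\eps$ in the second criterion). Time polynomial in $1/\eps$ is impossible unless $\mathrm{P}=\mathrm{NP}$.
\item[-] Increasing a Shapley value is much easier than decreasing it. Ratio $O(\sqrt n)$ is achievable, although for fractional attacks some ratio $n^{c}$ is NP-hard.
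\end{itemize}
The proofs are in Section~\ref{s:proofs}. Two classical lemmas are proved in the Appendix.

\section{Problem Statement and Choice of Games}
\label{s:problem}

In the \textit{power index attack problem} \cite{ibb} the input is a game with $n$ players, baseline reliabilities, costs for changing them, a target $x$ and a budget $B>0$. An attack is \textit{feasible} if it costs at most $B$ and does not change the reliability of $x$. We seek a feasible attack that minimizes the index of $x$. An algorithm has \textit{ratio} $\rho$ if it returns a feasible attack that leaves $x$ with at most $\rho$ times the minimum. In the \textit{promotion problem} the index is to be maximized, and ratio $\rho$ means reaching at least $1/\rho$ times the maximum. In the \textit{bicriteria problem} there is a second player $y$, whose reliability is also fixed and whose index may change by at most a given amount $D$.

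\textbf{Choice of games} A \textit{series-parallel network} is built from single edges by series and parallel compositions. In its \textit{connectivity game} the players are the edges. A coalition has value 1 if it \textit{conducts}, that is, connects the two terminals, and value 0 otherwise. These are the games given by monotone read-once formulas, so they are read-once marginal contribution nets \cite{eggw} with a single rule.

A set function has \textit{width} at most $w$ if it is given in the following form. The players are the leaves of a rooted binary tree, and each node has at most $w$ possible states. The state of a leaf is determined by whether its player is present. A table determines the state of an inner node from the states of its children. The state of the root determines the value. Examples of monotone games of bounded width are:
\begin{itemize}
\item[-] connectivity games on series-parallel networks ($w=2$);
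\item[-] voting games with super-increasing weights \cite{bfoz}, where winning is a lexicographic comparison ($w=2$);
\item[-] flow games on series-parallel networks with integer capacities and bounded maximum flow;
\item[-] on networks of bounded treewidth, every monotone simple game defined by a fixed monadic second-order formula \cite{courcelle}, such as two-terminal or spanning connectivity.
\end{itemize}

\begin{example}\label{ex}
Put $x$ in parallel with $d$ edges, and put this bundle in series with a path of $a$ edges. Let the players arrive at independent uniform times in $[0,1]$. If $x$ arrives at time $t$, it is pivotal with probability $t^a(1-t)^d$. For large exponents this is a narrow bump around $t=a/(a+d)$.

The Banzhaf value looks only at time $1/2$. The Shapley value integrates over all times, so it can see many separate bumps. We will make each bump impose its own constraint on the attacker.
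\end{example}

\section{Technical Details}
\label{s:tech}

Games $(N,v)$ are monotone, with values in $[0,1]$. All numerical inputs are rational. For a set function $f$, let $\widehat f(p)$ be the expectation of $f$ when each player $j$ is present independently with probability $p_j$. Put $v_x^1(S)=v(S\cup\{x\})$, $v_x^0(S)=v(S\setminus\{x\})$ and $\Delta_x=v^1_x-v^0_x$.

A probability measure $\mu$ on $[0,1]$ defines the \textit{semivalue} \cite{dnw}
\[
\psi[v](x)=\sum_{S\subseteq N\setminus\{x\}}\mu_{|S|,n-1-|S|}\,\Delta_x(S),
\qquad \mu_{a,b}=\int t^a(1-t)^b\,d\mu(t).
\]
Lebesgue measure gives the Shapley value $Sh$, and the unit mass at $1/2$ gives the Banzhaf value. We call $\psi$ \textit{explicit} if $\mu_{a,b}$ is rational and computable in time polynomial in $a+b$.

\textbf{Reliability extension and attack models} Given reliabilities $p$, the reliability extension assigns to a coalition the expected value of its surviving members. Write $\psi_x(p)$ for the index of $x$ in this game. If each player joins a coalition with probability $t$, then $j$ joins and survives with probability $tp_j$. This gives a version of Owen's formula \cite{owen}:
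\begin{equation}\label{owen}
\psi_x(p)=p_x\int\widehat{\Delta_x}(tp)\,d\mu(t).
\end{equation}
We call $t$ the \textit{time}. The function $\psi_x$ is multilinear with values in $[0,1]$, hence 1-Lipschitz in each coordinate. For explicit $\psi$ and bounded width it can be computed exactly in polynomial time: propagate the state probabilities up the tree as polynomials in $t$, and integrate.

We use both models of \cite{ibb}. Player $j$ has baseline reliability $p_j^*\in(0,1]$.
\begin{itemize}
\item[(1)] A \textit{fractional attack} may choose any $p_j\in[0,1]$. It pays $L_j>0$ per unit of decrease and $R_j>0$ per unit of increase.
\item[(2)] A \textit{removal attack} either keeps $p_j^*$ or pays $c_j$ to set $p_j=0$.
\end{itemize}
Results hold in both models unless stated otherwise. A fractional attack is \textit{extreme} if $p_j\in\{0,p_j^*,1\}$ for all $j$.

\begin{lemma}\label{extreme}
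Suppose that $B$ and the costs of all extreme attacks are integers. If $\psi_x\geq M$ for every feasible extreme attack, then $\psi_x\geq M/(B+1)$ for every feasible fractional attack.
\end{lemma}
\begin{proof}
Write each $p_j$ as the mean of a random variable with values in $\{0,p_j^*\}$ or in $\{p_j^*,1\}$, independently over $j$. The resulting extreme attack has expected index $\psi_x(p)$ and expected cost at most $B$. By Markov's inequality it costs $B+1$ or more with probability at most $B/(B+1)$.
\end{proof}

\textbf{Networks} For a series-parallel network $A$, let $h_A(t)$ be the probability that $A$ conducts when each edge $e$ is present with probability $tp_e$. Let $\Gamma(A,d)$ be the connectivity game of $A$ in series with a parallel bundle consisting of $x$ and $d$ more edges. All bundle edges have baseline reliability 1. As long as the bundle is not attacked,
\begin{equation}\label{net}
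\psi_x=\int(1-t)^d\,h_A(t)\,d\mu(t).
\end{equation}
All our hard instances have this form. Give the $d$ bundle edges capacity $n$ and all other edges capacity 1. In the resulting flow game $\Delta_x$ is the same function, so \textit{all our lower bounds also hold for flow games on series-parallel networks}.

\textbf{Three classical tools} For $\lambda>0$, let $O_\lambda(a)=\lambda a/(1-a+\lambda a)$. This map multiplies the odds of $a\in[0,1]$ by $\lambda$. For $\lambda\geq1$, the maps $O_\lambda$ and $O_{1/\lambda}$ are increasing, $\lambda$-Lipschitz and inverse to each other.

\begin{lemma}[Moore and Shannon \cite{ms}]\label{ms}
Let $f$ be monotone and $\{0,1\}$-valued. If $\lambda\geq1$ and $0\leq\lambda t\leq1$, then $\widehat f(\lambda tp)\geq O_\lambda(\widehat f(tp))$.
\end{lemma}
\begin{proof}
Let $a(t)=\widehat f(tp)$. The Efron--Stein inequality gives
\[
a(1-a)\leq\sum_j tp_j(1-tp_j)\,\partial_j\widehat f(tp)\leq t\,a'(t).
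\]
So $\ln\frac{a}{1-a}$ has derivative at least $1/t$ wherever $0<a<1$. The other cases follow from monotonicity.
\end{proof}

\begin{lemma}[Balancing, after \cite{brent}]\label{balance}
For fixed $w$, a representation of width $w$ can be turned into one of width $w^w$ and depth $O(\log n)$ in $O(n\log n)$ steps.
\end{lemma}

\begin{lemma}[Switches, after \cite{ms,valiant}]\label{switch}
Given rational $\tau\in[3/4,1]$ and $\zeta\in(0,1)$, one can build, in time polynomial in $1/\zeta$ and the input length, a series-parallel network $A$ with reliabilities such that $\int_0^1|h_A(t)-\mathbf 1[t>\tau]|\,dt\leq\zeta$.
\end{lemma}

\section{An embedding formula}
\label{s:embed}

For $r,m\geq2$ and rational $\alpha_{ij},\beta_{ij}\in[0,1]$, consider the polynomial
\begin{equation}\label{poly}
P(z,z')=\sum_{j=1}^m\prod_{i=1}^r(\alpha_{ij}z_i+\beta_{ij}z'_i).
\end{equation}

\begin{theorem}\label{embed}
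Let $\psi$ be an explicit semivalue whose measure has infinite support. There is a computable function $g$ with the following property. Given $P$ and $\eps\in(0,1)$, one can construct a rational $C>0$ and a game $\Gamma(A,d)$ with distinguished edges $y_1,y_1',\ldots,y_r,y'_r$ and baseline reliabilities for all other edges, such that
\[
\bigl|\psi_x/C-P(z,z')\bigr|\leq\eps
\]
whenever the edges $y_i,y'_i$ are given reliabilities $z_i,z'_i\in[0,1]$.

The game has at most $g(m)\,r\,(r+\log_2(1/\eps))$ players. The construction takes time polynomial in this bound and the input length. For the Shapley value $g$ is a polynomial.
\end{theorem}

For instance, in a \textit{full obligation game} the Shapley value of an author is a weighted sum, over that author's papers, of the product of the reliabilities of their authors \cite{ibb}. Up to scaling this has the form (\ref{poly}) with $z'=1$. So attacks on an arbitrary coauthorship hypergraph can be simulated in a network of treewidth two.

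\section{Attacking semivalues}
\label{s:dich}

\begin{theorem}[Dichotomy]\label{dich}
Let $\psi$ be an explicit semivalue with measure $\mu$.
\begin{itemize}
\item[a.] If $\mu$ has finite support, then for every fixed $w$ the attack problem and the promotion problem have an FPTAS on monotone games of width $w$.
\item[b.] If $\mu$ has infinite support and $\mathrm{FPT}\neq\mathrm{W}[1]$, then for no $\delta\in(0,1)$ does the attack problem have a polynomial-time algorithm of ratio $2^{n^{1-\delta}}$, even on connectivity games of series-parallel networks.
\end{itemize}
\end{theorem}

All our algorithms use one dynamic program. Its inputs are set functions $f_1,\ldots,f_s$ of width $w$ on a common tree, a finite set $\Theta$ of rational times, a finite \textit{menu} of reliabilities for each player, and parameters $\lambda>1$ and $\theta\in(0,1/w)$. To \textit{round} a probability vector, replace its entries below $\theta$ by 0, round the others down to integer powers of $\lambda$, and rescale to total mass 1.

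\begin{framed}
\noindent - The \textit{signature} of an attack at a node consists of one probability vector on the states for each pair $(f_i,t)$ with $t\in\Theta$.

\noindent - At leaf $j$, take the distribution of the state when $j$ is present with probability $tp_j$, and round it. At an inner node, draw the states of the children independently from their vectors, apply the table, and round the resulting distribution.

\noindent - Working upwards, keep for each node and each signature one cheapest choice from the menus of the players below that node.

\noindent - Return the list of choices kept at the root that cost at most $B$.
\end{framed}

Costs are additive, and the signature at a node is determined by those at its children. Hence \textit{every feasible attack from the menus has the same root signature as some attack on the list}. The number of signatures at a node is at most
\begin{equation}\label{count}
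Z=\bigl(3+\log_\lambda(1/\theta)\bigr)^{ws|\Theta|}.
\end{equation}
The number of arithmetic operations is $n$ times a polynomial in $Z$ and the menu size.

\section{Attacks on the Shapley value}
\label{s:shapley}

The proof of Theorem~\ref{dich}(b) uses unequal costs and reliabilities. For the Shapley value neither is needed. Hardness already appears when one simply deletes $k$ edges from an ordinary connectivity game.

\begin{theorem}\label{pure}
Fix $\delta\in(0,1)$.
\begin{itemize}
\item[a.] On series-parallel networks it is NP-hard to attack the Shapley value with ratio $2^{n^{1-\delta}}$. This holds even if all baseline reliabilities, costs and slopes equal 1, and even if the algorithm may exceed the budget by any fixed factor.
\item[b.] On monotone games of bounded width, ratio $O(2^{\delta n})$ is achievable in polynomial time.
\end{itemize}
\end{theorem}

In these hard instances the target has exponentially small power. The next result shows that a target with substantial power has much less protection.

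\begin{theorem}\label{eptas}
Fix $w$. On monotone $[0,1]$-valued games of width $w$, one can find a feasible attack whose Shapley value is within $\eps$ of the minimum (or of the maximum) using $(1/\eps)^{O(1/\eps)}\,n^{1+o(1)}$ arithmetic operations on numbers of polynomial length.

Within the same bound one can find a feasible attack that changes $Sh_y$ by at most $D+\eps$ and leaves $Sh_x$ at most $\eps$ above the optimum of the bicriteria problem.
\end{theorem}

The usual analysis of a rounded dynamic program adds up the errors made at all nodes. This requires $\lambda=1+O(\eps/n)$ and gives time $(n/\eps)^{O(1/\eps)}$. We use Lemma~\ref{ms} to absorb all the errors on one level of the tree into a single small change of time, which the Shapley value barely notices.

\begin{theorem}\label{nofptas}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm attacks the Shapley value on series-parallel networks with additive error $\eps$ in time polynomial in the input length and $1/\eps$. This holds even if every feasible attack leaves $Sh_x\geq1/5$.
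\end{theorem}

Finally, promotion behaves differently. To lower the power of $x$ one must suppress all the bumps together, while to raise it one good bump goes a long way.

\begin{theorem}\label{promote}
\begin{itemize}
\item[a.] On monotone games of bounded width, the promotion problem for the Shapley value has a polynomial-time algorithm of ratio $O(\sqrt n)$.
\item[b.] For some $c>0$, ratio $n^c$ is NP-hard for fractional promotion on series-parallel networks.
\end{itemize}
\end{theorem}

\section{Proofs}
\label{s:proofs}

\subsection{Proof of Theorem~\ref{embed}}

Call positive integers $a_1,\ldots,a_m,d$ \textit{separating} if the functions $b_j(t)=t^{a_j}(1-t)^d$ satisfy
\begin{equation}\label{sep}
\max_{t\in[0,1]} b_j(t)b_l(t)\leq\frac12\int b_j\,d\mu\int b_l\,d\mu\qquad\text{for all }j\neq l.
\end{equation}

\begin{claim}
A separating tuple exists and can be computed from $m$. For Lebesgue measure one with entries polynomial in $m$ can be computed in time polynomial in $m$.
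\end{claim}
\begin{proof}
Choose distinct $\tau_1,\ldots,\tau_m\in(0,1)$ in the support of $\mu$, and let $s_j=\tau_j/(1-\tau_j)$. The function $t^{s_j}(1-t)$ attains its maximum $M_j$ at $\tau_j$. Let $\Lambda_j(t)=\ln(t^{s_j}(1-t)/M_j)$. Since $\Lambda_j''\leq-1$, we have $\Lambda_j(t)\leq-(t-\tau_j)^2/2$. Hence $\Lambda_j+\Lambda_l\leq-\gamma$ for $j\ne l$, where $\gamma=\min_{j\neq l}(\tau_j-\tau_l)^2/4$.

The set $U_j=\{t>\tau_j/2:\Lambda_j(t)>-\gamma/4\}$ is a neighborhood of $\tau_j$, so $\mu(U_j)>0$. With $a_j=\lceil ds_j\rceil$ we have $t\,e^{d\Lambda_j}\leq b_j/M_j^d\leq e^{d\Lambda_j}$. Therefore
\[
\frac{\max b_jb_l}{\int b_j\,d\mu\int b_l\,d\mu}\leq\frac{4e^{-d\gamma/2}}{\tau_j\tau_l\,\mu(U_j)\mu(U_l)},
\]
which is at most $1/2$ for large $d$. Both sides of (\ref{sep}) are computable rationals, so exhaustive search finds a tuple. For Lebesgue measure take $\tau_j=(m+j)/(4m)$. Then $\gamma=1/(64m^2)$ and $\mu(U_j)=\Omega(1/m)$, so $d$ can be a fixed multiple of $m^3$.
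\end{proof}

We may assume that all $\alpha_{ij},\beta_{ij}$ are positive. Indeed, raising the zeros to $\eps/(2rm2^r)$ changes $P$ by at most $\eps/2$, and we can then halve $\eps$. Fix a separating tuple and put
\[
L=2+\lceil r\log_2(2m)+\log_2(1/\eps)\rceil,\qquad\sigma=\frac{\eps}{2rm2^r}.
\]
Compute rationals $\nu_j$ between $(\int b_j^{Lr}d\mu)^{1/r}$ and $1+\sigma$ times this number. Let $\varphi_j=b_j^L/\nu_j$. Then
\begin{equation}\label{diag}
(1-\sigma)^r\leq\int\varphi_j^r\,d\mu\leq1.
\end{equation}
By Jensen's inequality $\nu_j\geq(\int b_j\,d\mu)^L$. So (\ref{sep}) gives $\varphi_j\varphi_l\leq2^{-L}$ pointwise for $j\neq l$. Use this on two factors, and H\"older's inequality with (\ref{diag}) on the other $r-2$. We get
\begin{equation}\label{cross}
\int\varphi_{j_1}\cdots\varphi_{j_r}\,d\mu\leq2^{-L}\qquad\text{unless }j_1=\cdots=j_r.
\end{equation}

\textbf{The network.} Let $c=\sigma/(2\sum_j\nu_j^{-1})$. Gadget $G_i$ consists of two parallel branches. The first is the edge $y_i$ in series with $m$ parallel paths. Path $j$ has $La_j-1$ edges. One of them, its \textit{special} edge, has reliability $c\alpha_{ij}/\nu_j$, and the others have reliability 1. The second branch is built in the same way from $y'_i$ and the $\beta_{ij}$. Let $A$ be the series composition of $G_1,\ldots,G_r$. The game is $\Gamma(A,rLd)$, and $C=c^r$. There are $O(rL(d+\sum_j a_j))$ edges, as required.

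At time $t$ the expected number of conducting routes through $G_i$ is
\[
E_i(t)=c\sum_j(\alpha_{ij}z_i+\beta_{ij}z_i')\,t^{La_j}/\nu_j.
\]
The reliabilities of the special edges of $G_i$ sum to at most $\sigma$. So, given that one route conducts, some other route conducts with probability at most $\sigma$. Hence $(1-\sigma)E_i\leq h_{G_i}\leq E_i$. By (\ref{net}), $\psi_x/C$ lies between $(1-\sigma)^rI$ and $I$, where
\[
I=\int\prod_{i=1}^r\sum_{j=1}^m(\alpha_{ij}z_i+\beta_{ij}z'_i)\,\varphi_j\;d\mu.
\]
Expand the product. By (\ref{diag}), the terms that use the same $j$ in every factor contribute between $(1-\sigma)^rP$ and $P$. By (\ref{cross}), the others contribute between 0 and $(2m)^r2^{-L}\leq\eps$. Since $P\leq m2^r$,
\[
P-\eps\leq(1-\sigma)^{2r}P\leq\psi_x/C\leq P+\eps.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{dich}}

\textbf{a.} Let $\eps<1$ and $\lambda=1+\eps/(20n)$. For removal attacks the menu of player $j\ne x$ is $\{0,p_j^*\}$. For fractional attacks, fix $\eta\in(0,1/2)$, let $\theta_0$ be the largest power of $\lambda$ below $\eta/n$, and use the menu
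\begin{equation}\label{menu}
\{0,p_j^*,1\}\cup\{\lambda^{-a},\,1-\lambda^{-a}\;:\;a\in\mathbb Z,\ \theta_0\leq\lambda^{-a}\leq1\}.
\end{equation}
Given a feasible $p$, move each $p_j$ towards $p_j^*$ until it reaches a menu point $p_j'$. The cost does not increase. For each $j$, either $|p_j-p'_j|\leq\theta_0$, or both $p'_j/p_j$ and $(1-p'_j)/(1-p_j)$ lie in $[1/\lambda,\lambda]$. Changes of the first kind alter $\psi_x$ by at most $\eta$ in total. Changes of the second kind alter the probability of each set of survivors, and hence $\psi_x$, by a factor of at most $\lambda^n$.

The atoms of $\mu$ are fixed algebraic numbers. Indeed, a large enough Hankel matrix of its moments is rational and singular, and a rational kernel vector gives a polynomial that vanishes on the support. So we can replace each atom $t\in(0,1)$ by a rational time, changing $t$ and $1-t$ by factors of at most $\lambda$. This changes $\widehat{\Delta_x}(tp)$ by a factor of at most $\lambda^n$. Let $\Theta$ consist of these times and any atoms at 0 or 1.

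Run the dynamic program for $\Delta_x$, which has width at most $w^2$. Take $\theta=(\kappa/\lambda^2)^n/(2w^2)$, where $\kappa$ is the least nonzero number $tp_j$ or $1-tp_j$ with $t\in\Theta$ and $p_j$ on a menu. A nonzero state probability is at least $\kappa^n$. By induction, in a subtree with $k<2n$ nodes no nonzero entry is ever replaced by 0, and every entry is within a factor $\lambda^k$ of the true probability. Thus two attacks with the same root signature have indices within a factor $\lambda^{6n}$ of each other.

It follows that for every feasible $p$ the list contains an attack with index within $\eps\psi_x(p)+2\eta$ of $\psi_x(p)$. The term $2\eta$ is absent if $p$ is on the menus. By (\ref{count}) the time is polynomial in the input length, $1/\eps$ and $\log(1/\eta)$. We evaluate the listed attacks exactly and return the best one. It remains to choose $\eta$ for fractional attacks.

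For minimization, scale the costs so that Lemma~\ref{extreme} applies. Extreme attacks are on the menus, so if a feasible one has index 0 we find an optimal attack. Otherwise their indices are positive rationals of polynomial length. By Lemma~\ref{extreme} the optimum is then at least $2^{-q}$, where $q$ is a fixed polynomial in the input length. Take $\eta=\eps2^{-q}/4$.

For promotion, obtain a feasible $p^\circ$ by slightly lowering each baseline reliability that equals 1, except that of $x$. If $\psi_x(p^\circ)=0$, then a nonnegative multilinear function vanishes at an interior point of the cube, so it vanishes identically. Otherwise take $\eta=\eps\psi_x(p^\circ)/4$. In both problems the relative error is $O(\eps)$.

Note that if $\mu$ is a single rational atom, the time stays polynomial when that atom is part of the input.

\medskip
\textbf{b.} We reduce from Multicolored Clique, which is W[1]-hard when parameterized by the number $\ell$ of colors \cite{fhrv}. Number the vertices $1,\ldots,V$, and let $k=\ell+\binom{\ell}{2}$. The \textit{items} $1,\ldots,r$ are the vertices and the edges between different colors. We define supply vectors $\xi_i\in\{0,\ldots,V\}^m$ and a demand vector $T$, with $m=k+2\ell(\ell-1)$. Supplies that are not mentioned are 0.
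\begin{itemize}
\item[-] Each color and each unordered pair of colors has a coordinate with demand 1. Each item of that type supplies 1 to it.
\item[-] Each ordered pair $(a,b)$ of distinct colors has two coordinates with demands $(V,V)$. A vertex $u$ of color $a$ supplies $(u,V-u)$. An edge between colors $a$ and $b$, whose endpoint of color $a$ is $u$, supplies $(V-u,u)$.
\end{itemize}
A set of at most $k$ items meets the first group of demands only if it has exactly one item of each type. It then meets the second group exactly when the chosen edges join the chosen vertices. So such a set exists if and only if there is a multicolored clique.

For an integer $K$ let $Q=2^K$. Apply Theorem~\ref{embed} with $\eps=Q^{-V}$ to
\[
P(z,z')=\sum_{j=1}^mQ^{T_j-V}\prod_{i=1}^r\bigl((1-Q^{-\xi_{ij}})z_i+Q^{-\xi_{ij}}z'_i\bigr),
\]
absorbing $Q^{T_j-V}\leq1$ into the first factor. All $y_i,y_i'$ have baseline reliability 1, and the budget is $k$. Lowering $y_i$ to 0 costs 1. Moving any other edge from its baseline to 0 or to 1 costs $k+1$.

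A feasible removal or extreme attack therefore removes $\{y_i:i\in S\}$ for some $S$ with $|S|\leq k$. For this attack
\[
P=Q^{-V}\sum_jQ^{\,T_j-\sum_{i\in S}\xi_{ij}}.
\]
If there is a clique, some attack has $\psi_x\leq C(m+1)Q^{-V}$. If not, every such attack has $\psi_x\geq C(Q-1)Q^{-V}$. By Lemma~\ref{extreme}, in either model the two cases differ by a factor of at least $(Q-1)/((m+1)(k+1))$.

Let $Y=g(m)r(r+V)+m+k$ and $K=(8Y)^{\lceil1/\delta\rceil}$. Then $n\leq KY$, so $n^{1-\delta}\leq K/8$. Also $(m+1)(k+1)\leq2^{K/8}$. The factor thus exceeds $2^{n^{1-\delta}}$. Running an algorithm with this ratio and evaluating its output decides Multicolored Clique in time polynomial in $g(m)$ and the size of the graph. Since $m$ depends only on $\ell$, this gives $\mathrm{FPT}=\mathrm{W}[1]$.\qed

\subsection{Proof of Theorem~\ref{pure}}

\textbf{a.} Fix an integer $\gamma\geq1$. Given nonempty sets $C_1,\ldots,C_r$ with union $\{1,\ldots,m\}$, it is NP-hard to distinguish whether $k$ of them form a cover or no $\gamma k$ of them do \cite{bglr}. We may assume $\gamma k<r$.

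We need bumps of equal height without the help of special edges. We get them by mixing single edges with \textit{double edges} (two edges in parallel), which conduct with probability $2t-t^2$. Let $H=\frac43\ln2+\ln\frac43$ and
\[
\Lambda(t)=a\ln t+a'\ln(2t-t^2)+\ln(1-t)+H.
\]
The conditions $\Lambda'(\tau)=\Lambda(\tau)=0$ form a linear system in $(a,a')$. At $\tau=1/2$ its determinant is $2\ln\frac34+\frac43\ln2\neq0$ and its solution is $(1/3,1)$. So there is a rational constant $\rho\in(0,1/8]$ such that the solution lies in $(0,2)^2$ for all $\tau\in[1/2,1/2+\rho]$.

Let $a_j,a_j',\Lambda_j$ correspond to $\tau_j=1/2+j\rho/m$. We have $\Lambda_j''\leq-1$ on $(0,1)$ and $\Lambda''_j\geq-34$ on $[1/2,3/4]$. Hence
\begin{equation}\label{quad}
\Lambda_j(t)\leq-\tfrac12(t-\tau_j)^2\ \text{ on }(0,1),\qquad
\Lambda_j(t)\geq-17(t-\tau_j)^2\ \text{ on }[\tfrac12,\tfrac34].
\end{equation}
For an integer $d$, compute integers $n_j\in[da_j,da_j+2]$ and $n'_j\in[da'_j,da'_j+2]$. Let the chain $K_j$ consist of $n_j$ single edges and $n_j'$ double edges in series. Then
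\begin{equation}\label{chain}
t^4e^{d\Lambda_j(t)}\leq e^{dH}(1-t)^d\,h_{K_j}(t)\leq e^{d\Lambda_j(t)}.
\end{equation}

Gadget $G_i$ contains $r$ copies of every chain. The copies with $j\in C_i$ are composed in parallel, and the result is put in series with an edge $y_i$. The remaining copies are put in parallel with this branch. Let $A$ be the series composition of the gadgets. The game is $\Gamma(A,rd)$, with budget $k$. It has $n=O(r^2md)$ players. If the bundle is untouched, then by (\ref{net})
\[
e^{rdH}Sh_x=\int_0^1\prod_{i=1}^rF_i(t)\,dt,\qquad F_i(t)=e^{dH}(1-t)^d\,h_{G_i}(t).
\]

Suppose that $k$ sets form a cover, and remove the corresponding edges $y_i$. By (\ref{chain}) and a union bound, $F_i\leq rm$ for all $i$. Given $t$, let $\tau_j$ be a nearest point to $t$, and let $C_i$ be a chosen set containing $j$. Every usable chain $K_l$ in $G_i$ has $l\neq j$, so $|t-\tau_l|\geq\rho/(2m)$. By (\ref{quad}),
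\[
e^{rdH}Sh_x\leq(rm)^re^{-d\rho^2/(8m^2)}.
\]

Suppose instead that no $\gamma k$ sets form a cover, and remove at most $\gamma k$ arbitrary edges. Removing bundle edges cannot lower $Sh_x$. Some element $j$ lies in no set $C_i$ whose edge $y_i$ was removed. Since $\gamma k<r$, every gadget retains a route through a copy of $K_j$. For $t\in[\tau_j,\tau_j+1/(8d)]$, inequalities (\ref{quad}) and (\ref{chain}) give $F_i(t)\geq t^5e^{-17/64}\geq2^{-6}$. So $e^{rdH}Sh_x\geq2^{-6r}/(8d)$. By Lemma~\ref{extreme}, fractional attacks of cost $\gamma k$ gain at most a further factor $r$.

The two cases differ by a factor of at least $e^{d\rho^2/(8m^2)}/(8dr(64rm)^r)$. For $d=(c_0rm)^{\lceil4/\delta\rceil}$, with $c_0$ a large constant, this exceeds $2^{n^{1-\delta}}$.

\medskip
\textbf{b.} For a positive integer $q$ and $t\in(0,1]$, the point $t'=\lceil tq\rceil/(q+1)$ satisfies
\begin{equation}\label{grid}
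t'\geq\frac{q}{q+1}\,t,\qquad1-t'\geq\frac{q}{q+1}\,(1-t).
\end{equation}
Let $\mu'$ be uniform on $\{1/(q+1),\ldots,q/(q+1)\}$, and let $M_s=\max_t t^s(1-t)^{n-1-s}$. By (\ref{grid}), $\mu'_{s,n-1-s}$ lies in $[M_se^{-n/q}/q,\,M_s]$. The Shapley coefficient $1/(n\binom{n-1}{s})$ lies in $[M_s/n,M_s]$. Marginal contributions are nonnegative, so an attack of ratio 2 for $\mu'$ has ratio $2nqe^{n/q}$ for the Shapley value. Apply Theorem~\ref{dich}(a) with $q=\lceil2/\delta\rceil$.\qed

\subsection{Proof of Theorem~\ref{eptas}}

We obtain error $O(\eps)$, which suffices after rescaling. Assume $\eps=1/q$ for an integer $q\geq4$. By Lemma~\ref{balance} we may assume that the tree has $H=O(\log n)$ levels, with a new constant width $w$.

For a monotone $[0,1]$-valued $f$ put $J_f(p)=\int_0^1\widehat f(tp)\,dt$. By (\ref{owen}), $Sh_x=p_x(J_{v_x^1}-J_{v_x^0})$, and likewise for $y$. We run the dynamic program on the monotone functions $v_x^0,v_x^1,v_y^0,v_y^1$, with
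\[
\Theta=\{\eps,2\eps,\ldots,1-\eps\},\qquad\lambda=1+\frac{\eps}{2H},\qquad\theta=\frac{\eps}{4nw}.
\]
Note that $\lambda^H\leq1+\eps$. For fractional attacks we use the menus (\ref{menu}) with $\eta=\eps$.

Moving an attack to the menus changes each $J_f$ by at most $2\eps$. Indeed, the coordinates that move by at most $\theta_0$ account for at most $\eps$. The others change by factors of at most $\lambda$, and if $p'\geq p/\lambda$ coordinatewise then
\[
J_f(p')\geq\lambda\int_0^{1/\lambda}\widehat f(tp)\,dt\geq J_f(p)-(\lambda-1).
\]
The same holds with $p$ and $p'$ exchanged.

Now fix one of the functions $f$ and an attack $p$ from the menus. At a node $u$ consider only the states produced by some set of players below $u$. Write $s\preceq s'$ if, for every choice of the players outside the subtree of $u$, state $s$ at $u$ leads to a value no larger than state $s'$ does. This preorder is used only in the analysis. It has two properties:
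\begin{itemize}
\item[(i)] Adding players below $u$ moves its state upwards, because $f$ is monotone.
\item[(ii)] Each table is monotone in each argument, because every state of the sibling is produced by some set of players.
\end{itemize}
Let $\pi_u^t$ be the true distribution of the state at time $t$, and let $\tilde\pi_u^t$ be the corresponding vector in the signature. Leaves have height 1.

\begin{claim}\label{time}
Let $u$ have height $h$ and $k$ nodes in its subtree, and put $e_u=\lambda^hkw\theta$. For every upward closed set $U$ of states and every $t\in\Theta$,
\[
\pi_u^{t/\lambda^h}(U)-e_u\;\leq\;\tilde\pi_u^t(U)\;\leq\;\pi_u^{t\lambda^h}(U)+e_u.
\]
\end{claim}
\begin{proof}
We use induction on $h$. Let $\pi'$ be the vector at $u$ before rounding. We first show that
\begin{equation}\label{pre}
\pi'(U)\leq\pi_u^{t\lambda^{h-1}}(U)+\lambda^{h-1}(k-1)w\theta.
\end{equation}
At a leaf this is an equality. At an inner node, fix the state of one child. By (ii), the states of the other child that lead into $U$ form an upward closed set. By induction and (i), we can therefore replace the vector of a child $u'$ by its true distribution at time $t\lambda^{h-1}$, lowering the probability of $U$ by at most $e_{u'}$. Doing this for each child in turn gives (\ref{pre}).

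Deleting the entries below $\theta$ and renormalizing changes the mass of $U$ by at most $w\theta$. The rest of the rounding changes the odds of $U$ by a factor of at most $\lambda$. Since $O_\lambda$ is increasing and $\lambda$-Lipschitz,
\[
\tilde\pi_u^t(U)\leq O_\lambda\bigl(\pi_u^{t\lambda^{h-1}}(U)\bigr)+e_u.
\]
By (i), the event that the state lies in $U$ is monotone. Also $t\lambda^h\leq1$. So Lemma~\ref{ms} bounds the first term by $\pi_u^{t\lambda^h}(U)$. The lower bound is symmetric, using $O_{1/\lambda}$.
\end{proof}

At the root $e_u\leq\eps$. There the value is a nondecreasing $[0,1]$-valued function of the state, hence an average of indicators of upward closed sets. Let $F_a$ be its expectation under the root vector for time $a\eps$. We have $(a-1)\eps\leq a\eps/\lambda^H$ and $a\eps\lambda^H\leq(a+1)\eps$. So Claim~\ref{time} gives
\[
\widehat f((a-1)\eps p)-\eps\leq F_a\leq\widehat f((a+1)\eps p)+\eps.
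\]
Since $\widehat f(tp)$ is nondecreasing in $t$, summing yields $|\eps\sum_{a=1}^{q-1}F_a-J_f(p)|\leq3\eps$.

Thus the root signature determines estimates of $Sh_x$ and $Sh_y$ with error at most $6\eps$. For every feasible attack, some listed attack has estimates within $10\eps$ of the former's true values. We return the listed attack with the best estimate of $Sh_x$. In the bicriteria problem we first discard the attacks whose estimate of $Sh_y$ differs from that of $p^*$ by more than $D+16\eps$.

By (\ref{count}), $Z=(\eps^{-1}\log n)^{O(1/\eps)}$. This is $n^{o(1)}$ if $1/\eps\leq\sqrt{\log n}$, and $(1/\eps)^{O(1/\eps)}$ otherwise.\qed

\subsection{Proof of Theorem~\ref{nofptas}}

It is NP-hard to decide whether a cubic graph with $r$ vertices and edges $e_1,\ldots,e_m$ has an independent set of size $k$ \cite{gj}. Choose $s$ so that $\ell=4^{-s}$ lies in $(\frac1{8rm},\frac1{2rm}]$. Times $3/4=\tau_0<\tau_1<\cdots<\tau_m$ will be fixed below. At first we use \textit{ideal switches}: a switch with threshold $\tau$ conducts exactly when $t>\tau$.

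For vertex $i$ and edge $e_j$, let $K_{ij}$ be the parallel composition of $s$ edges and one switch. The switch has threshold $\tau_j$ if $i\in e_j$, and $\tau_{j-1}$ otherwise. Gadget $G_i$ is an edge $y_i$ in parallel with the series composition of $K_{i1},\ldots,K_{im}$. All these edges have reliability 1. Let $A$ be the series composition of the gadgets. The game is $\Gamma(A,0)$.

\textbf{The ideal network.} Remove the edges $y_i$ with $i\in S$, where $|S|=k$. Write $\sigma=1-(1-t)^s$. If $a$ switches of $G_i$ are off, it conducts with probability $u_a=t+(1-t)\sigma^a$ when $i\notin S$. When $i\in S$ it conducts with probability $\sigma^a=u_a\rho_a$, where $\rho_a=1/(t\sigma^{-a}+1-t)$.

For $t<\tau_0$ all switches are off, so $h_A(t)$ depends only on $k$. For $t>\tau_m$ we have $h_A(t)=1$. For $t\in(\tau_{j-1},\tau_j)$, put $a=m-j$. Gadget $G_i$ has $a+1$ switches off if $i\in e_j$, and $a$ otherwise. So on this interval
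\[
h_A=W_j\,\vartheta_j^{|S\cap e_j|},\qquad W_j=u_a^{r-2}u_{a+1}^2\rho_a^k,\qquad\vartheta_j=\rho_{a+1}/\rho_a.
\]
From now on $W_j$ and $\vartheta_j$ denote the values of these expressions at $t=3/4$, where $\sigma=1-\ell$. Then
\[
W_j\geq\sigma^{2rm}\geq\frac14,\qquad
1-\vartheta_j=\frac{t\sigma^{-a-1}\ell}{t\sigma^{-a-1}+1-t}\geq\frac{3\ell}4.
\]
For a small $\kappa>0$ set
\[
\tau_j-\tau_{j-1}=\frac{\kappa}{W_j(1-\vartheta_j)}.
\]
The total length $T=\tau_m-\tau_0$ is at most $6m\kappa/\ell$. With the switches fixed, $h_A$ is $r(1+ms)$-Lipschitz in $t$. So evaluating it at $3/4$ on all $m$ intervals changes the integral by at most $r(1+ms)T^2$. After this replacement, interval $j$ contributes, with $c=|S\cap e_j|\in\{0,1,2\}$,
\[
\frac{\kappa\,\vartheta_j^c}{1-\vartheta_j}=\kappa\Bigl(\frac1{1-\vartheta_j}-c+(1-\vartheta_j)\mathbf 1[c=2]\Bigr).
\]
Since the graph is cubic, the numbers $c$ sum to $3k$.

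Put $\zeta=\kappa\ell/20$. As $T^2$ is quadratic in $\kappa$, we can choose $1/\kappa$ polynomial in $r$ so that $T\leq1/40$ and $r(1+ms)T^2\leq\zeta$. Then
\[
\Bigl|Sh_x-C_0-\kappa\sum_{j:\,e_j\subseteq S}(1-\vartheta_j)\Bigr|\leq\zeta,
\]
where $C_0$ is independent of $S$ and computable in polynomial time. The last term inside the absolute value vanishes if $S$ is independent, and has size at least $15\zeta$ otherwise.

\textbf{The actual instance.} Replace each ideal switch using Lemma~\ref{switch} with error $\zeta/(rm)$. This changes $Sh_x$ by at most $\zeta$, whatever the reliabilities of the $y_i$. The budget is $k$, and each $y_i$ has cost and slopes 1. All other edges have cost and slopes $k/\zeta$, so attacking them changes $Sh_x$ by at most $\zeta$.

With those edges at their baselines, $Sh_x=\int\prod_i(a_i(t)+b_i(t)z_i)\,dt$, where $a_i,b_i\geq0$ and $z_i$ is the reliability of $y_i$. This is nondecreasing in $z$, so some minimizer has $\sum_i(1-z_i)=k$. It is also concave along any line that raises one coordinate and lowers another by the same amount. By repeated swaps, as in \cite{as,ibb}, some minimizer is therefore a removal of exactly $k$ edges.

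In both models the optimum is thus at most $C_0+2\zeta$ if an independent set of size $k$ exists, and at least $C_0+12\zeta$ otherwise. Additive error $\zeta$ separates these cases, and $1/\zeta$ is polynomial in $r$. Finally, the times after $\tau_m$ show that $Sh_x\geq1/4-T-2\zeta\geq1/5$ under every feasible attack.\qed

\subsection{Proof of Theorem~\ref{promote}}

\textbf{a.} Write
\[
g_p(t)=p_x\widehat{\Delta_x}(tp)=\sum_{s=0}^{n-1}m_s(p)\binom{n-1}{s}t^s(1-t)^{n-1-s}.
\]
Here $m_s(p)\geq0$ is the average marginal contribution of $x$ to coalitions of size $s$ in the reliability extension, so $Sh_x(p)=\frac1n\sum_sm_s(p)$. Every binomial probability in the sum is $O(1/\sqrt{nt(1-t)})$. Hence $g_p(t)\leq O\bigl(\sqrt{n/(t(1-t))}\bigr)Sh_x(p)$.

For $a=1,\ldots,n$ let $t_a=a/(n+1)$. By the note at the end of the proof of Theorem~\ref{dich}(a), we can find a feasible $p^a$ that maximizes $g_p(t_a)$ within a factor 2. By (\ref{grid}) with $q=n$, we have $g_p(t)\leq e\,g_p(t_a)$ for $t\in(\frac{a-1}n,\frac an]$. So every feasible $p$ satisfies
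\[
Sh_x(p)\leq\frac{2e}n\sum_{a=1}^ng_{p^a}(t_a)
\leq O\Bigl(\frac1{\sqrt n}\sum_{a=1}^n\frac1{\sqrt{t_a(1-t_a)}}\Bigr)\max_aSh_x(p^a).
\]
The last sum is $O(n)$. Return the best $p^a$.

\medskip
\textbf{b.} Take a graph with $m$ vertices, $r\geq2$ edges and independence number $\iota$. In (\ref{poly}) let $(\alpha_{ij},\beta_{ij})$ be $(1,0)$ if $j$ is the first endpoint of edge $i$, $(0,1)$ if it is the second, and $(1,1)$ otherwise. Apply Theorem~\ref{embed} with $\eps=1/8$. The edges $y_i,y_i'$ have baseline reliability $1/(2r)$ and slopes 1, and $B=r-1$. All other edges have slopes $8B/C$, so attacking them changes $Sh_x/C$ by at most $1/8$.

A feasible attack has $\sum_i(z_i+z_i')\leq r$, and so $\prod_i(z_i+z_i')\leq1$. If this product is 0, then $P=0$. Otherwise let each edge $i$ independently choose its first endpoint with probability $z_i/(z_i+z'_i)$, and its second endpoint otherwise. Then $P$ equals the product times the expected number of vertices chosen by all their edges. These vertices form an independent set, so $P\leq\iota$.

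Conversely, orient the edges so that all edges meeting a fixed maximum independent set point into it. For each $i$, raise the one of $z_i,z'_i$ that corresponds to the head of edge $i$ to $1-1/(2r)$. This costs $B$ and gives $P\geq(1-\frac1{2r})^r\iota\geq\iota/2$.

The optimum divided by $C$ is thus within a constant factor of $\iota$, and $n$ is polynomial in $m$. Approximating $\iota$ within $\sqrt m$ is NP-hard \cite{zuckerman}, which gives the result.\qed

\section{Related work}

The closest work is \cite{ibb}, from which we take the attack models and the questions. Its NP-hardness result concerns exact removal attacks in full obligation games on unrestricted hypergraphs. Reliability extensions and sabotage were studied earlier in \cite{bmft,bss}.

For \textit{computing} power, tractability on read-once and tree-like games is well known \cite{eggw,alps}. Karmakar et al.\ \cite{kmsb} reduce the computation of expected Shapley-like scores under independent failures to that of expected values, and Barcel\'o et al.\ \cite{bcm} prove related reductions for feature attribution. Theorem~\ref{dich} shows that this uniformity across indices is lost in optimization.

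In weighted voting games, \textit{control by adding or deleting players} is known to be $\mathrm{NP}^{\mathrm{PP}}$-complete in many cases \cite{kr1,kr2}, and the inverse problem is hard for a broad family of semivalues \cite{dp}. There, however, the Shapley and Banzhaf values are already hard to evaluate.

Dynamic programming for \textit{reliability allocation} goes back at least to Kettelle \cite{kettelle}; see \cite{cz} for a survey. Geometric rounding of a fixed number of objectives is standard \cite{py}, and Theorem~\ref{dich}(a) applies these ideas. Lemmas~\ref{ms}--\ref{switch} are classical. To our knowledge, the embedding theorem, the dichotomy, and the use of the Moore--Shannon inequality to absorb rounding errors are new.

\section{Conclusions and open issues}

Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, the structure that makes an explicit semivalue easy to compute on series-parallel networks makes attacks on it easy to approximate exactly when its measure has finite support. The Shapley value is on the hard side. Even so, in monotone games of bounded width an attacker can come within any fixed additive error of the best attack with almost linearly many operations.

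Several questions remain. What is the best ratio for promotion, between $n^c$ and $\sqrt n$? Can the exponent $O(1/\eps)$ in Theorem~\ref{eptas} be lowered? For super-increasing weights we obtain only an additive scheme for the Shapley value, and a relative one may exist. Finally, our algorithms cover series-parallel flow games only when the maximum flow is bounded, and we do not know whether they extend to arbitrary capacities.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{balance}}

A \textit{closed piece} is a subtree, and its state is the state of its root. An \textit{open piece} is a subtree from which a smaller subtree has been cut out. Its state is the map from the state at the cut to the state at its root. Each piece has at most $w^w$ states.

A closed piece with $\ell\geq2$ players contains a subtree with between $\ell/3$ and $2\ell/3$ players. Cutting there splits it into an open and a closed piece, each with at most $2\ell/3$ players.

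In an open piece with $\ell\geq1$ players, the path from the root to the cut has a node with at most $\ell/2$ players hanging from the path above it, and at most $\ell/2$ hanging from the path below it. The piece splits into these two open pieces and the closed piece hanging from that node. Pieces without players act as the identity and are dropped.

In each case the state of a piece is a function of the states of its parts. Three levels of binary splitting reduce the number of players to at most $2/3$ of its value. Recursing, and contracting nodes with one child, gives a tree of depth $O(\log n)$. Each level takes $O(n)$ steps.\qed

\section{Proof of Lemma~\ref{switch}}

Combine four copies of a network as two parallel paths of two copies each. This changes the probability of conducting from $u$ to $u'=2u^2-u^4$. With $\phi=(\sqrt5-1)/2$,
\[
u'-u=u(1-u)(u-\phi)(u+1+\phi).
\]
If $\phi<u<1$, then $u'-u\geq\frac12(1-u)(u-\phi)$. So $(u-\phi)/(1-u)$ grows by a factor of at least $1+(1-\phi)/2$. If $0<u<\phi$, then $u-u'\geq\frac12u(\phi-u)$. So $(\phi-u)/u$ grows by a factor of at least $1+\phi/2$.

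Start with one edge whose rational reliability $p$ is within $\zeta/20$ of $\phi/\tau$. Since $\tau\geq3/4$, we have $p\in(0,1)$. If $|t-\tau|\geq\zeta/4$, then $tp-\phi$ has the sign of $t-\tau$ and absolute value at least $\zeta/10$. After $O(\log(2/\zeta))$ rounds, $|h_A(t)-\mathbf 1[t>\tau]|\leq\zeta/2$ for all such $t$. The remaining times have measure at most $\zeta/2$. The network has $4^{O(\log(2/\zeta))}$ edges.\qed

\end{document}
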